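# How Often Rank Faithfulness Almost Fails in Non-Linear and Cyclic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank-based searches for latent variables are reliable only if the covariance determinants that the model does not force to vanish are not too close to zero. Spirtes (2013) asked how far different kinds of non-linearity aggravate such almost violations of faithfulness. I show that the answer depends on whether the non-linearity lies on a feedback loop. Let the linear coefficients and error variances be random. Without non-linear feedback, a determinant not forced to vanish by trek separation is below $\lambda$ with probability at most $\sqrt\lambda$, up to logarithms. The bound is uniform over all measurable non-linear terms and all error distributions, and linear models attain its exponent. With non-linear feedback of amplitude $M$ and Gaussian errors, the best uniform exponent falls to $M^{-2}$, up to a factor of $\log M$. With bounded errors, one smooth and stable loop can violate rank faithfulness on an open set of parameters.

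## 1 INTRODUCTION

Low-rank blocks in the covariance matrix of measured indicators are a principal source of evidence about unmeasured causes. They drive BuildPureClusters (Silva et al. 2006) and its successors (Huang et al. 2022, Dong et al. 2024). Such a search depends on two things:

- If a few variables trek-separate two sets of indicators, the corresponding block must have low rank.
- If no small set separates them, the block must be far enough from low rank for the difference to be detected.

Sullivant et al. (2010) established the first for linear models. Spirtes (2013) extended it to models that are non-linear or cyclic above the separating variables. For the second, he sketched an argument that exact violations have measure zero when the equations are analytic. In simulations with cubic terms he found little effect of the non-linearity among the latents. He left open how much worse almost violations become under other classes of functions.

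The quantitative theory of almost violations concerns linear Gaussian models. Uhler et al. (2013) bound the volume of parameters with a small partial correlation, and Lin et al. (2014) compute its asymptotics for several families of graphs. For nonparametric acyclic models, Boeken et al. (2024) prove that faithfulness of conditional independence is topologically typical, which gives no rate. Olko et al. (2025) study almost violations numerically. Guarantees for non-linear searches assume a margin or a non-degeneracy condition (Wang & Spirtes 2022, Li et al. 2026). Kugler et al. (2026) remark that faithfulness of covariance constraints appears to have been studied only for linear models.

In this paper, I bound the probability of an almost violation when the non-linear terms are arbitrary and only the usual linear parameters are random. This is in the spirit of smoothed analysis (Spielman & Teng 2004). Table 1 summarizes the results. One consequence is a polynomial sample size for rank-based search in non-linear models, with no assumed margin.

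| Class of models | Worst-case probability that the determinant is at most $\lambda$ in absolute value |
|---|---|
| Linear | $\lambda^{1/2}$, up to logarithms |
| Arbitrary non-linear terms, linear feedback or none | $\lambda^{1/2}$, up to logarithms |
| Non-linear feedback of amplitude $M$, Gaussian errors | at most $C\lambda^{c/(M^2\log M)}$, and 1 at $\lambda=Ce^{-cM^2}$ |
| Non-linear feedback, bounded errors | 1, even at $\lambda=0$ |

**Table 1:** Almost violations of rank faithfulness

Section 2 defines the models. Section 3 treats models whose relevant feedback is linear, and section 4 treats non-linear feedback. Section 5 lists open questions. The theorems are proved in the Appendix.

## 2 STRUCTURAL EQUATION MODELS

Let $G$ be a directed graph on a finite set $\mathbf V$, with cycles allowed but no self-loops. Each vertex $v$ carries a real random variable $X_v$. Write $\operatorname{cov}(\mathbf A,\mathbf B)$ for the block of the covariance matrix with rows $\mathbf A$ and columns $\mathbf B$. These sets may overlap.

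Fix a possibly empty *background set* $\mathbf R\subseteq\mathbf V$ that contains all ancestors of its members. The vector $X_{\mathbf R}$ may have any fixed distribution whose covariance matrix has all eigenvalues at least $\delta$, where $0<\delta\le1$. For example, $\mathbf R$ may consist of latent variables related by arbitrary non-linear, cyclic equations. If $\mathbf R=\varnothing$, put $\delta=1$. Every other variable obeys

$$X_v=\sum_{u\to v}a_{uv}X_u+f_v(X_{\mathrm{pa}(v)},\xi_v)+\sqrt{\omega_v}\,\eta_v. \tag{1}$$

The *non-linear term* $f_v$ is any measurable function of the parents and of a disturbance $\xi_v$. The errors $\eta_v$ have mean 0 and variance 1. They are independent of each other and of $(X_{\mathbf R},\xi)$. The $\xi_v$ may be dependent.

The *parameters* $\theta$ are the coefficients $a_{uv}$ and the variances $\omega_v>0$. They are drawn independently, each from a density that is at most $K$ and is supported in $[-L,L]$. The symbols $P_\theta$ and $E_\theta$ refer to this draw, and covariances are computed with $\theta$ fixed. If the $f_v$ have independent random parameters of their own, condition on them. Thus (1) covers polynomials, splines, and networks with a free linear part.

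Let $\Lambda$ be the matrix with $(v,u)$ entry $a_{uv}$. A *component* means a strongly connected component of $G$. I assume that for almost every $\theta$ all variances are finite, and the equations of each component outside $\mathbf R$ have a unique solution given their inputs.

A component outside $\mathbf R$ has *linear feedback* if none of its terms $f_v$ depends on a variable of that component. A vertex on no cycle satisfies this condition, whatever its $f_v$ may be.

A *trek* from $a$ to $b$ consists of a left directed path ending at $a$ and a right directed path ending at $b$, which start at a common *top*. Paths do not repeat vertices and may have no edges. A trek is *simple* if its paths share only the top. When $\#\mathbf A=\#\mathbf B=r$, a *trek system* is a set of $r$ treks from $\mathbf A$ to $\mathbf B$ whose left paths are pairwise disjoint and whose right paths are pairwise disjoint.

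The pair $(\mathbf{C_A};\mathbf{C_B})$ *t-separates* $\mathbf A$ from $\mathbf B$ if each trek between them meets $\mathbf{C_A}$ on the left or $\mathbf{C_B}$ on the right. Let $t(\mathbf A,\mathbf B)$ be the least value of $\#\mathbf{C_A}+\#\mathbf{C_B}$ over such pairs. By Menger's theorem, it is also the largest number of treks in a system between subsets of $\mathbf A$ and $\mathbf B$ (see Sullivant et al. 2010).

Let $\mathbf D$ consist of the vertices outside $\mathbf{C_A}$ on directed paths from $\mathbf{C_A}$ to $\mathbf A$. A model is *linear acyclic (LA) below* $(\mathbf{C_A};\mathbf{C_B})$ if the following hold, together with their counterparts for $\mathbf{C_B}$ and $\mathbf B$:

- No member of $\mathbf D$ lies on a cycle.
- Each member of $\mathbf D$ is a linear function of its parents in $\mathbf D\cup\mathbf{C_A}$, plus a function of its other parents and its error.

**Theorem 1 (known):**

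(a) In the linear model on $G$, with $\mathbf R=\varnothing$ and $f=0$, the rank of $\operatorname{cov}(\mathbf A,\mathbf B)$ equals $t(\mathbf A,\mathbf B)$ for generic $\theta$ (Sullivant et al. 2010; Draisma et al. 2013 for cycles).

(b) If a model with independent errors is LA below a t-separating pair, the rank is at most $\#\mathbf{C_A}+\#\mathbf{C_B}$ (Spirtes 2013).

## 3 A QUANTITATIVE CONVERSE OF THE TREK SEPARATION THEOREM

Call a trek system *admissible* if it uses no edge between members of $\mathbf R$, and every component it visits outside $\mathbf R$ has linear feedback. Its *size* is the total number of the following:

- the vertices of those components;
- the edges that are used by the system or lie inside those components.

If $G$ is acyclic and $\mathbf R=\varnothing$, every system is admissible, and its size is its number of vertices and edges.

**Theorem 2:** Suppose that an admissible system of $r$ treks, of size $k$, joins $\mathbf A$ to $\mathbf B$. Put $d=1$ if its treks are simple, are pairwise vertex-disjoint, and meet no cycle outside $\mathbf R$. Otherwise put $d=2$. Let $C=(1+L)(1+2K(1+L))$. Then for $0<s<1/d$,

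$$E_\theta\,|\det\operatorname{cov}(\mathbf A,\mathbf B)|^{-s}\le\delta^{-rs}\left(\frac{C}{1-ds}\right)^k. \tag{2}$$

Consequently, for $0<\lambda<1$,

$$P_\theta\big(|\det\operatorname{cov}(\mathbf A,\mathbf B)|\le\delta^r\lambda\big)\le(e\lambda)^{1/d}\,\big(C\log(e/\lambda)\big)^k. \tag{3}$$

These bounds do not involve the non-linear terms, the error distributions, or the rest of the graph. The rest of the graph may be arbitrarily large and may contain non-linear cycles. The determinant need not even be continuous in $\theta$, so arguments based on analyticity are unavailable.

Applying the theorem to square sub-blocks gives the following.

**Corollary 1:** Suppose that $\mathbf R=\varnothing$ and all feedback is linear. Then for almost every $\theta$,

$$\operatorname{rank}\operatorname{cov}(\mathbf A,\mathbf B)\ge t(\mathbf A,\mathbf B)\quad\text{for all }\mathbf A,\mathbf B.$$

Equality holds whenever Theorem 1(b) applies to a smallest t-separating pair.

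In this class, non-linearity can destroy rank constraints but almost never creates them. This agrees with Spirtes's second simulation, in which non-linear indicators reduced the information in the output much more than its accuracy.

Both exponents in (3) are attained by linear models. Take coefficients uniform on $[-1,1]$ and variances uniform on $[1,2]$. For the graph with edges $1\to3$, $2\to3$ and $3\to4$,

$$\det\operatorname{cov}(\{1,4\},\{2,4\})=-\omega_1\omega_2\,a_{13}a_{23}a_{34}^2.$$

This is at most $\lambda$ in absolute value with probability at least $\sqrt\lambda/2$.

Next take any acyclic linear model with a trek system between $\mathbf A\ne\mathbf B$. Negating all coefficients at a vertex of $\mathbf A\setminus\mathbf B$ negates the determinant. The determinant is therefore a polynomial that is positive on one ball of parameters and negative on another. Each segment in a parallel family joining these balls contains a zero. Hence for small $\lambda$ the determinant lies in $[-\lambda,\lambda]$ with probability at least $c\lambda$, for some $c>0$. So when $d=1$, non-linear terms raise the probability of an almost violation by at most a polylogarithmic factor over the linear model *on the same graph*.

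**Corollary 2:** Suppose that $p$ variables are measured and that their fourth moments are bounded uniformly in $\theta$. Suppose that each minor of order at most $r$ of their covariance matrix either vanishes for all $\theta$, or has an admissible trek system of size at most $k$. From $n$ independent observations, declare a minor to vanish when its sample value is at most $n^{-5/12}$ in absolute value. Then the probability, over $\theta$ and the sample, of any wrong decision is at most

$$C'p^{2r}n^{-1/6},$$

where $C'$ depends only on $r,k,K,L,\delta$ and the moment bound.

For fixed $r$ and $k$, a search that consults the data only through these decisions thus needs polynomially many observations to behave as it would with an oracle.

## 4 NON-LINEAR FEEDBACK

Theorem 2 rests on the fact that $f_v$ receives no information about the parameters of its own equation. A feedback loop can supply that information. Gaussian errors limit how precisely it can be used.

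**Theorem 3:** Let $\mathbf R=\varnothing$ and let the $\eta_v$ be Gaussian. Let $\theta$ be supported in a compact box $\Theta$ on which $I-\Lambda$ is invertible and all $\omega_v$ are positive. Suppose that:

(i) each $f_v(\cdot,\xi_v)$ is continuously differentiable, and it and its first partial derivatives are bounded by $M\ge2$;

(ii) for all $\theta\in\Theta$ and all $\xi$, the map $x\mapsto(I-\Lambda)x-f(x,\xi)$ is a bijection of $\mathbb R^{\mathbf V}$ with positive Jacobian determinant.

If a trek system joins $\mathbf A$ to $\mathbf B$, then for $0<\lambda<1$,

$$P_\theta\big(|\det\operatorname{cov}(\mathbf A,\mathbf B)|\le\lambda\big)\le C\lambda^{c/(M^2\log M)},$$

where $c,C>0$ depend only on $G$, $\Theta$ and $K$.

The dependence on $M$ is unavoidable. Fix a smooth odd function $\sigma$ with $0\le\sigma'\le2$ and $\sigma(x)=1$ for $x\ge1$. Fix a smooth function $\rho$ with bounded derivative, such that $|\rho-1|\le1/100$ everywhere and $\rho(x)=1/x$ for $|x-1|\le1/200$. On the graph $W\to Y\rightleftarrows Z$, consider

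$$\begin{aligned}
W&=M+e_W,\\
Y&=\alpha W+\beta Z+20\kappa M\big[\xi+(\rho(W/M)-1)\,\sigma(Z/M)\big]+e_Y,\\
Z&=\gamma Y+e_Z.
\end{aligned}\tag{4}$$

Here $e_v=\sqrt{\omega_v}\,\eta_v$, and $\xi$ is uniform on $[-1,1]$. Setting $\kappa=0$ gives the linear models on this graph.

**Theorem 4:** Let $\alpha,\beta,\gamma\in[\frac14,\frac12]$, $\kappa\in[\frac12,1]$, $\omega_W,\omega_Y,\omega_Z\in[1,2]$ and $M\ge2$. Then (4) has a unique solution, and the product of the two slopes around its loop is everywhere less than $1/2$ in absolute value. For all of these parameter values:

(a) If every $|\eta_v|$ is at most $M/300$, then $\operatorname{cov}(W,Y)=0$.

(b) If the $\eta_v$ are Gaussian, then $|\operatorname{cov}(W,Y)|\le Ce^{-cM^2}$, for absolute constants $c,C>0$.

For fixed $\kappa$ and large $M$, the model in (b) satisfies the hypotheses of Theorem 3 with bound $21M$. If the constant in that theorem is to be independent of $M$, its exponent must therefore be $O(M^{-2})$. The stated exponent is optimal up to the logarithm.

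Part (a) is an exact violation that survives perturbation of every coefficient and every error variance, including the coefficient $\kappa$ of the non-linear term. Treat $W,Y,Z$ as latent, and give $W$ and $Y$ pure linear indicators $\mathbf A$ and $\mathbf B$. The model is LA below $(\{W\};\varnothing)$ and $t(\mathbf A,\mathbf B)=1$, yet $\operatorname{cov}(\mathbf A,\mathbf B)=0$. Analyticity can thus be dropped from the measure-zero argument for acyclic models, but for cyclic models it cannot even be weakened to smoothness.

Informally, the mean of $\sigma(Z/M)$ measures $\alpha/(20\kappa)$, and the interaction term uses this measurement to cancel the influence of $W$. Averaging a saturating response over added noise is the idea of dither in control theory (Zames & Shneydor 1976). That regulation can produce unfaithfulness has been argued before (Andersen 2013; Blom & Mooij 2023). The standard examples use integral control, whose gain at equilibrium is infinite. The loop in (4) is a contraction.

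## 5 OPEN QUESTIONS

I have shown that non-linear terms off the feedback loops leave the worst-case frequency of almost violations at its linear level, while non-linear feedback can make violations certain.

Three questions remain. First, when the treks must cross, Theorem 2 is sharp over all graphs, but I have not shown that the linear exponent is preserved on each individual graph. Second, Theorems 3 and 4 differ by a factor of $\log M$. Third, the results do not cover indicators that are non-linear transformations of the entire right side of (1), such as ordinal responses.

## 6 APPENDIX

Two lemmas are needed for Theorem 2. The first is an elementary anti-concentration bound of a familiar kind (compare Carbery & Wright 2001).

**Lemma 1:** Let $x_1,\dots,x_k$ be independent, with densities at most $K$ supported in $[-L,L]$. Put $C_0=1+2K(1+L)$. Let $p$ be a polynomial of degree at most $d$ in each variable, and let $b$ be any non-zero coefficient of $p$. Then for $0<s<1/d$,

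$$E|p(x)|^{-s}\le\left(\frac{C_0}{1-ds}\right)^k|b|^{-s}.$$

**Proof.** For complex $z$ and $y>0$, we have $P(|x_1-z|\le y)\le2Ky$. Hence $E|x_1-z|^{-t}\le(2K)^t/(1-t)$ for $0<t<1$. Since $1+|z|\le1+L+|x_1-z|$ and $2K(1+L)\ge1$,

$$E\left(\frac{1+|z|}{|x_1-z|}\right)^t\le\frac{C_0}{1-t}.$$

For $k=1$, factor $p=b_*\prod_{i\le j}(x_1-z_i)$ with $j\le d$. The case $j=0$ is trivial. Otherwise $|b|\le|b_*|\prod_i(1+|z_i|)$, and Hölder's inequality with $t=js$ gives the claim.

For $k>1$, condition on $x_1,\dots,x_{k-1}$. Apply the case $k=1$ to the coefficient of the power of $x_k$ that accompanies $b$, and use induction. Q.E.D.

A *minor form* on a set $\mathbf U$ is an integer linear combination of minors $\det\Sigma_{\mathbf I,\mathbf J}$ of a symmetric matrix indexed by $\mathbf U$, in which each $u$ has the same *multiplicity*

$$m(u)=1_{\mathbf I}(u)+1_{\mathbf J}(u)$$

in every term. The empty minor is 1. Write $Q(X_{\mathbf U})$ for the value of a minor form $Q$ at the covariance matrix of $X_{\mathbf U}$.

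**Lemma 2:** Let $\mathbf U$ and $\mathbf S$ be disjoint. Suppose that for $v\in\mathbf S$,

$$X_v=\sum_u a_{uv}X_u+g_v+\sqrt{\omega_v}\,\eta_v,$$

where the sum runs over given edges from $\mathbf U\cup\mathbf S$. Suppose that $X_{\mathbf U}$ and $g_{\mathbf S}$ are square integrable, are jointly independent of $\eta_{\mathbf S}$, and do not depend on the parameters $\theta_{\mathbf S}$ of these equations. Let $\Delta=\det(I-\Lambda_{\mathbf S,\mathbf S})\ne0$, and let $Q$ be a minor form on $\mathbf U\cup\mathbf S$.

Then there are minor forms $Q_\mu$ on $\mathbf U$, indexed by monomials $\mu$ in $\theta_{\mathbf S}$ and determined by $Q$ and the edges, such that:

(i) $\Delta^2Q(X_{\mathbf U\cup\mathbf S})$ is a polynomial in $\theta_{\mathbf S}$ of degree at most 2 in each parameter;

(ii) if $g_{\mathbf S}=0$, this polynomial is $\sum_\mu\mu\,Q_\mu(X_{\mathbf U})$;

(iii) for arbitrary $g_{\mathbf S}$, if $Q_\mu\neq0$, the coefficient of $\mu$ is still $Q_\mu(X_{\mathbf U})$.

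**Proof.** Put $T_u=X_u$ for $u\in\mathbf U$. For $v\in\mathbf S$, put

$$T_v=\sum_{u\in\mathbf U}a_{uv}X_u+g_v+\sqrt{\omega_v}\,\eta_v.$$

Then $X_{\mathbf S}=(I-\Lambda_{\mathbf S,\mathbf S})^{-1}T_{\mathbf S}$. By the Cauchy–Binet formula and Jacobi's formula for the minors of an inverse,

$$\Delta^2\det\operatorname{cov}(X_{\mathbf I},X_{\mathbf J})=\sum_{\mathbf I',\mathbf J'}\pm\,p_{\mathbf I'}\,p'_{\mathbf J'}\det\operatorname{cov}(T_{\mathbf I'},T_{\mathbf J'}).$$

The sets $\mathbf I',\mathbf J'$ have the same sizes as $\mathbf I,\mathbf J$ and agree with them on $\mathbf U$. The factors $p_{\mathbf I'}$ and $p'_{\mathbf J'}$ are minors of $I-\Lambda_{\mathbf S,\mathbf S}$. They are thus integer polynomials of degree at most 1 in each coefficient.

Every determinant arising in this way from $Q$ has, in total, $m=\sum_{v\in\mathbf S}m(v)$ rows and columns indexed by $\mathbf S$. Expand by multilinearity. In each of these rows and columns, $T_v$ is replaced by some $a_{uv}X_u$, by $g_v$, or by $\sqrt{\omega_v}\,\eta_v$. A term containing $\eta_v$ vanishes unless $\eta_v$ occurs in both a row and a column. In that case the row and column can be removed, leaving a factor $\pm\omega_v$. This proves (i).

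Assign weight 1 to $a_{uv}$ for $u\in\mathbf U$, weight 0 to $a_{uv}$ for $u\in\mathbf S$, and weight 2 to $\omega_v$. A term with exactly $j$ occurrences of the $g_v$ has a monomial of weight $m-j$. Define $Q_\mu$ by collecting the terms with $j=0$ and monomial $\mu$. Then (ii) holds. So does (iii), because terms with $j>0$ have lower weight.

Finally, consider a term of $Q_\mu$. Each $u\in\mathbf U$ occurs in it $m(u)$ times, plus the degree of $\mu$ in the coefficients of edges leaving $u$. This count is the same for all terms. Terms with a repeated row or column vanish, so $Q_\mu$ is a minor form. Q.E.D.

**Proof of Theorem 2.** Let $\mathbf R_0$ be the set of tops in $\mathbf R$. These are the only members of $\mathbf R$ on the system. Let $\mathbf S_1,\dots,\mathbf S_l$ be the visited components outside $\mathbf R$, listed according to a topological order of all components of $G$. Put $\mathbf U_j=\mathbf R_0\cup\mathbf S_1\cup\dots\cup\mathbf S_j$. Let $H$ be the graph on $\mathbf U_l$ whose edges are those of the system and those inside the $\mathbf S_j$.

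Condition on all parameters except the $k$ that belong to $H$. For $v\in\mathbf S_j$, let $g_v$ be the sum of $f_v$ and the linear terms along edges outside $H$. Since $\mathbf S_j$ has linear feedback, $g_v$ involves only $\xi_v$ and variables in earlier components of $G$. Thus Lemma 2 applies to $\mathbf U_{j-1}$ and $\mathbf S_j$. Write $\Delta_j$ for its $\Delta$. Note that $X_{\mathbf U_j}$ does not depend on the parameters of $\mathbf S_{j+1},\dots,\mathbf S_l$.

*Step 1: Choose a monomial in the linear model.* Set every $g_v$ to zero. Apply Lemma 2(ii) for $j=l,\dots,1$, starting from the minor $\det\Sigma_{\mathbf A,\mathbf B}$. This gives

$$\Big(\prod_j\Delta_j^2\Big)\det\operatorname{cov}(\mathbf A,\mathbf B)=\sum_{\mu=\mu_1\cdots\mu_l}\mu\,Q_\mu(X_{\mathbf R_0}),$$

where $\mu_j$ is a monomial in the parameters of $\mathbf S_j$ and $Q_\mu$ is a minor form on $\mathbf R_0$.

For this step only, let the members of $\mathbf R_0$ be uncorrelated, with variances $\omega_u$. With $N=(I-\Lambda_H)^{-1}$,

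$$\det\operatorname{cov}(\mathbf A,\mathbf B)=\sum_{\#\mathbf T=r}\det N_{\mathbf A,\mathbf T}\,\det N_{\mathbf B,\mathbf T}\prod_{u\in\mathbf T}\omega_u.$$

Take $\mathbf T$ to be the set of tops. Setting the coefficients to 1 on the left paths and to 0 elsewhere makes $N_{\mathbf A,\mathbf T}$ a permutation matrix. Its determinant is therefore a non-zero rational function, and the same holds on the right.

It follows that some $Q_\mu$, evaluated on diagonal matrices, contains the monomial $\prod_{u\in\mathbf R_0}\omega_u$. Every multiplicity in this $Q_\mu$ is then 2. Hence

$$Q_\mu=b\det\Sigma_{\mathbf R_0,\mathbf R_0}$$

for a non-zero integer $b$. Fix this $\mu$. Let $Q^l=\det\Sigma_{\mathbf A,\mathbf B}$ and $Q^{j-1}=(Q^j)_{\mu_j}$, so that $Q^0=Q_\mu$.

*Step 2: Integrate in the non-linear model.* Restore the $g_v$ and the actual distribution of $X_{\mathbf R_0}$. By Lemma 2(iii), the coefficient of $\mu_j$ in $\Delta_j^2Q^j(X_{\mathbf U_j})$ is $Q^{j-1}(X_{\mathbf U_{j-1}})$.

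This polynomial has degree at most $d$ in each parameter. For $d=2$, that is Lemma 2(i). For $d=1$, the graph $H$ is a disjoint union of simple treks, and $\mu$ contains each edge coefficient once. A vertex other than a top therefore has multiplicity 1 when it is eliminated. A top has only the parameter $\omega_v$, which enters linearly.

Let $k_j$ be the number of parameters of $\mathbf S_j$ in $H$. If $d=1$ then $\Delta_j=1$. If $d=2$ then $2s<1$ and $|\Delta_j|\le(1+L)^{k_j}$. In both cases $|\Delta_j|^{2s}\le(1+L)^{k_j}$. With the earlier parameters fixed, Lemma 1 gives

$$E_{\theta_{\mathbf S_j}}|Q^j(X_{\mathbf U_j})|^{-s}\le\left(\frac C{1-ds}\right)^{k_j}|Q^{j-1}(X_{\mathbf U_{j-1}})|^{-s}.$$

Apply this for $j=l,\dots,1$. Since $|Q^0(X_{\mathbf R_0})|\ge\delta^r$, we obtain (2). Markov's inequality with $ds=1-1/\log(e/\lambda)$ gives (3). Q.E.D.

**Proof of Corollary 2.** Put $\lambda=n^{-5/12}$. Each sample covariance has mean squared error $O(1/n)$, and minors are Lipschitz on bounded sets. By Chebyshev's inequality, all sample minors are within $\lambda$ of their true values, except with probability $O(p^2/(n\lambda^2))$.

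By (2) with $s=2/5$, all minors that do not vanish identically exceed $2\lambda$ in absolute value, except with probability $O(p^{2r}\lambda^{2/5})$. Both probabilities are $O(p^{2r}n^{-1/6})$, and outside these two events every decision is correct. Q.E.D.

Theorem 3 uses a classical estimate of Cartan type (see Nazarov et al. 2003 for multivariate versions).

**Lemma 3:** Let $g$ be holomorphic with $|g|\le1$ on the complex $\varepsilon$-neighborhood of $[0,1]$. Suppose that $|g(0)|\ge e^{-N}$, where $N\ge1$. Then $\int_0^1|g|^{-c/N}\le C$, where $c,C>0$ depend only on $\varepsilon$.

**Proof.** Map the neighborhood conformally onto the unit disc, fixing 0. The image of $[0,1]$ lies in a disc of radius $r_1<1$. Choose $r_1<r_2<1$. By Jensen's formula, there are $m\le CN$ zeros of modulus at most $r_2$.

Divide by the Blaschke product of these zeros. The quotient has modulus at most 1, has modulus at least $e^{-N}$ at 0, and has no zeros in the disc of radius $r_2$. By Harnack's inequality, its modulus is at least $e^{-CN}$ in the disc of radius $r_1$.

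The conformal map is bi-Lipschitz on compact sets. So on $[0,1]$,

$$|g(\tau)|\ge e^{-C'N}\prod_{i\le m}|\tau-\tau_i|,$$

where the $\tau_i$ are the preimages of the zeros. Choose $c$ with $cm/N\le1/2$ and apply Hölder's inequality. Q.E.D.

**Proof of Theorem 3.** Constants may change from line to line, but depend only on $G,\Theta,K$. Write $q=\#\mathbf V$, $D(\theta)=\det\operatorname{cov}(\mathbf A,\mathbf B)$ and $\Psi(x)=(I-\Lambda)x-f(x,\xi)$.

*Step 1: An upper bound near $\Theta$.* For a monomial $h$ of degree at most 2, a change of variables gives

$$Eh(X)=E_\xi\int h(x)\det(I-\Lambda-\partial_xf)\prod_v\frac{e^{-\Psi_v(x)^2/(2\omega_v)}}{\sqrt{2\pi\omega_v}}\,dx.$$

By compactness, there is a complex neighborhood of $\Theta$, independent of $f$, on which $\operatorname{Re}\sum_v((I-\Lambda)x)_v^2/\omega_v\ge c|x|^2$. On this neighborhood,

$$\operatorname{Re}\sum_v\Psi_v(x)^2/\omega_v\ge\tfrac c2|x|^2-CM^2.$$

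Hence $D$ extends holomorphically to it, with $|D|\le e^{CM^2}$.

*Step 2: A lower bound at one point.* By Theorem 1(a), there is an interior point $(\Lambda^0,\omega^0)$ of $\Theta$ at which the determinant $D_0$ of the linear model is non-zero. The map $\Psi$ does not involve the variances, so for every $z>0$ we may define

$$g(z)=z^rD(\Lambda^0,\omega^0/z),\qquad r=\#\mathbf A.$$

For every $e\in\mathbb R^{\mathbf V}$, we have $|\Psi^{-1}(e)-(I-\Lambda^0)^{-1}e|\le CM$. Therefore $|g(z)-D_0|\le CM\sqrt z$ when $M\sqrt z\le1$. Choose $z_0=c/M^2<1/2$ so that $|g(z_0)|\ge|D_0|/2$.

The moments that define $g$ can be written as

$$z^{q/2}\int E_\xi\,h(\Psi^{-1}(e))\prod_v\frac{\exp(-ze_v^2/(2\omega_v^0))}{\sqrt{2\pi\omega_v^0}}\,de.$$

They are holomorphic on the half-plane $\Pi=\{\operatorname{Re}z>z_0/2\}$, and are bounded there by $CM^{q+2}|z|^{q/2}$. So for a suitable integer constant $C_1$, the function

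$$u(z)=-\log\frac{|g(z)|}{(M|1+z|)^{C_1}}$$

is non-negative and superharmonic on $\Pi$. It satisfies $u(z_0)\le C\log M$.

Fix a non-degenerate closed interval $J\subseteq[1,2]$ such that $(\Lambda^0,\omega^0/z)\in\Theta$ for $z\in J$. Put

$$w(z)=\int_J\log\left|\frac{z+t-z_0}{z-t}\right|dt.$$

On $\Pi$ this function is continuous, is at most $C$, and is harmonic off $J$. It vanishes on the boundary of $\Pi$ and at infinity, and $w(z_0)\ge cz_0$. The minimum principle on $\Pi\setminus J$ gives $u\ge(\min_Ju)\,w/C$. Evaluating at $z_0$ yields $\min_Ju\le CM^2\log M$. Thus some $\theta_1\in\Theta$ satisfies

$$|D(\theta_1)|\ge e^{-CM^2\log M}.$$

*Step 3: Integration.* For each boundary point $y$ of $\Theta$, apply Lemma 3 to

$$\tau\mapsto e^{-CM^2}D\big(\theta_1+\tau(y-\theta_1)\big),$$

with $N=CM^2\log M$. Integrating over these segments gives $\int_\Theta|D|^{-c/N}\le C$. The density of $\theta$ is bounded, so Markov's inequality completes the proof. Q.E.D.

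**Proof of Theorem 4.** Put $h=\rho(W/M)$. The product of the slopes around the loop is

$$\gamma\big(\beta+20\kappa(h-1)\sigma'(Z/M)\big),$$

which is at most $0.45$ in absolute value. The contraction principle gives a unique solution.

Put

$$t=\frac\gamma{1-\beta\gamma}\in\Big[\frac4{15},\frac23\Big],\qquad b=20\kappa tM\ge\frac{8M}3,\qquad u=t(\alpha W+e_Y)+\frac{e_Z}{1-\beta\gamma}.$$

Eliminating $Y$ from (4) gives $\xi=F(Z)$, where

$$F(z)=\frac{z-u}b-(h-1)\,\sigma(z/M).$$

Since $b|h-1|\sigma'/M\le4/15$, the function $F$ is strictly increasing.

Let $\mathcal E$ be the event that $|e_W|$, $|e_Y|$ and $|e_Z|$ are all at most $M/200$. On $\mathcal E$ we have $h=M/W$, $|u|\le M$ and $bh\ge2M$. The points $z_\pm=u\pm bh$ therefore satisfy $z_+\ge M$ and $z_-\le-M$, and so $F(z_\pm)=\pm1$. Because $\sigma'$ is even and vanishes outside $[-1,1]$,

$$E[Z\mid e_W,e_Y,e_Z]=\frac12\int_{z_-}^{z_+}zF'(z)\,dz=\frac{z_+^2-z_-^2}{4b}=hu.$$

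Since $hW=M$ on $\mathcal E$, this conditional mean agrees there with

$$\tilde Z=t\alpha M+h\Big(te_Y+\frac{e_Z}{1-\beta\gamma}\Big).$$

The factor $h$ is a bounded function of $e_W$, and the three errors are independent with mean zero. Hence $E[e_W\tilde Z]=0$. Using $Z=\gamma Y+e_Z$, we conclude that

$$\gamma\operatorname{cov}(W,Y)=E[e_WZ]=E\big[e_W(Z-\tilde Z)\,1_{\mathcal E^c}\big].$$

In case (a), $\mathcal E$ is certain, so the right side is zero. In case (b), $P(\mathcal E^c)\le6e^{-cM^2}$, and both $|Z|$ and $|\tilde Z|$ are at most $C(M+|e_W|+|e_Y|+|e_Z|)$. The Cauchy–Schwarz inequality gives the stated bound, after decreasing $c$. Q.E.D.
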